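# A REPRESENTATION THEOREM FOR CONVEX DYNAMIC PROGRAMMING BY BOLZA PROBLEMS OVER ARCS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Fully Convex Bolza problem, the least cost of going from $a$ at time $s$ to $b$ at time $t$ is convex in $(a,b)$ and obeys the dynamic programming principle. We ask whether every time-dependent family of costs on $\mathbb R^n$ with these two properties arises in this way. We assume that the costs are proper and lower semicontinuous over short intervals. We also assume that the primal and dual states at which waiting is asymptotically free form sets with nonempty interior, independent of how the waiting interval shrinks. We prove that, after a continuous affine change of variables and a reparametrization of time, the family is the fundamental kernel of a Fully Convex Bolza problem over arcs of bounded variation, composed with instantaneous entrance and exit costs. The assumptions are necessary for a representation with continuous, solid state constraints and a locally integrable Hamiltonian, and neither transformation can be omitted. The two known impulsive extensions of the value function are the extreme members of a family, which we describe.

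**Key words.** Fully convex Bolza problems, Dynamic programming, Fundamental kernels, State constraints, Impulsive systems, Integral representation.

**AMS subject classifications.** 49N15, 49N25, 49L20, 49J45

## 1. Introduction.

This paper deals with an inverse question about Fully Convex Bolza (FCB) problems, whose extended real-valued Lagrangian $L(t,x,v)$ is jointly convex in $(x,v)$. The least cost $E_{s,t}(a,b)$ of joining $a$ at time $s$ to $b$ at time $t$ is called the fundamental kernel. It is convex in $(a,b)$ and satisfies

$$E_{s,t}(a,c)=\inf_{b\in\mathbb R^n}\{E_{s,u}(a,b)+E_{u,t}(b,c)\},\qquad s<u<t.\tag{1.1}$$

Neither property mentions a Lagrangian, a velocity or a space of arcs. We ask how much of the theory they determine.

The passage from $L$ to $E$ is well understood. Rockafellar developed the duality theory and the Hamiltonian conditions in [11, 13], and showed in [14] that autonomous Lagrangians generate semigroups of convex bifunctions. Fundamental kernels are also central to the Hamilton–Jacobi theory of [17]. With state constraints and without coercivity, the problem is posed over arcs of bounded variation (**BV**), and jumps are priced by a recession function [15, 10]. Hermosilla and Wolenski [8] extended the method of characteristics to that setting. They need two value functions, $\mathbf V$ and $\mathbb V$, according to whether or not the end-points must respect the state constraints.

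In these works the space **BV**, the price of a jump and the treatment of the end-points belong to the definition of the problem. Could convex dynamic programming lead to rougher arcs, or to a third value function? It can. A drift of unbounded variation preserves convexity and (1.1), and an end-point outside the constraint can be charged a finite convex penalty; see section 7.

Our main result, Theorem 3.1, says that under a Slater-type condition and a continuity condition (Hypothesis 2.3) these are the only new phenomena. All the roughness is carried by a continuous time-dependent affine change of variables. Once it is removed and time is reparametrized, every path of finite cost has bounded variation, a Lagrangian exists, and jumps at intermediate times cost exactly what they do in [15]. Only the entrance and exit costs remain free. The theorem is an equivalence, so it describes intrinsically the problems of [15, 8], with the Slater condition imposed locally in time.

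Earlier converse results that we know are of two kinds. The first concerns generators of time-homogeneous semigroups, either of contractions [9] or of monotone operators on continuous functions [1, 2, 3]. The second consists of integral representation theorems [6, 4], which start from a functional already defined on a Sobolev or **BV** space and subject to growth bounds. Here the costs depend on time and may be infinite, no rate of continuity is assumed, and bounded variation is a conclusion. To our knowledge no such result has appeared.

The proof rests on one observation: the pairing of a primal and a dual path differs from the sum of their costs by a monotone function. We use $n+1$ paths as a moving affine frame, in which this monotonicity yields bounded variation. Recovering paths from two-point costs is familiar in optimal transport [18, Chapter 7]. Controlling primal arcs by a simplex of dual ones is an idea from [15]; see also [10, Theorem 3.1]. The removal of a rough drift has a counterpart for processes with independent increments [7].

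### 1.1. Notation and essentials.

We fix $T>0$, and neighborhoods in time are relative to $[0,T]$. We write $\delta_S$, $\sigma_S$ and $\mathcal N_S$ for the indicator function, support function and normal cone of $S$. We use the convention $+\infty-\infty=+\infty$.

A *kernel* is a proper convex lower semicontinuous (l.s.c.) function on $\mathbb R^n\times\mathbb R^n$. For extended real-valued $F$ and $G$ on this space, we set

$$F^\sharp(p,q):=\sup_{a,b}\{q\cdot b-p\cdot a-F(a,b)\},\qquad (F\square G)(a,c):=\inf_b\{F(a,b)+G(b,c)\}.$$

The product $\square$ is associative. If $F$ is a kernel, then so is $F^\sharp$, and $F^{\sharp\sharp}=F$.

We use three facts on epi-convergence. Every sequence of functions has an epi-convergent subsequence. Upper epi-limits of convex functions are convex and l.s.c. Conjugation is epi-continuous on proper convex l.s.c. functions. See [16, 7.4, 7.6, 7.17 and 11.34].

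A set-valued map is *continuous* if it has closed graph and is inner semicontinuous. If $X$ is continuous with convex values of nonempty interior, then $\{(t,a)\mid a\in\operatorname{int}X(t)\}$ is open [16, Theorem 5.9].

For a **BV** function $x$ on $[s,t]$ we put $x(s^-)=x(s)$ and $x(t^+)=x(t)$, and write $dx=\dot x\,du+\pi_x\,d\mu$. Here $\mu$ is any singular measure dominating the singular parts under consideration. **AC** stands for absolutely continuous.

## 2. FCB problems and convex evolutions.

### 2.1. Fundamental kernels.

The dual Lagrangian and the Hamiltonian of $L:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are

$$K(t,y,w):=\sup_{x,v}\{x\cdot w+v\cdot y-L(t,x,v)\},\qquad H(t,x,y):=\sup_v\{y\cdot v-L(t,x,v)\}.$$

The state constraints $X(t)$ and $Y(t)$ are the *closures* of $\{x\mid \exists v,\ L(t,x,v)<+\infty\}$ and $\{y\mid \exists w,\ K(t,y,w)<+\infty\}$. We call $L$ *admissible* if it satisfies the following.

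*Hypothesis 2.1.*

(i) $L$ is a normal integrand, and $L(t,\cdot,\cdot)$ is proper and convex for every $t$.

(ii) $X$ and $Y$ are continuous, and their values have nonempty interior.

(iii) If $x\in\operatorname{int}X(\tau)$ and $y\in\operatorname{int}Y(\tau)$, then $H(\cdot,x,y)$ is integrable near $\tau$.

The hypotheses of [8] imply these conditions; see [8, Remark 3.5]. For $x\in\mathbf{BV}$ set

$$J^L_{s,t}(x):=\int_s^tL(u,x,\dot x)\,du+\int_{[s,t]}\sigma_{Y(u)}(\pi_x)\,d\mu .$$

Define $J^K_{s,t}$ likewise, with $\sigma_{X(u)}$. The arcs given by Proposition 5.3 provide integrable lower bounds for the integrands, so these functionals never equal $-\infty$. The two fundamental kernels are

$$\mathbb E^L_{s,t}(a,b):=\inf\{J^L_{s,t}(x)\mid x(s)=a,\ x(t)=b\},\qquad \mathbf E^L_{s,t}(a,b):=\mathbb E^L_{s,t}(a,b)+\delta_{X(s)}(a)+\delta_{X(t)}(b).$$

Given a terminal cost $g$, the value functions $\mathbb V_\tau(\xi)$ and $\mathbf V_\tau(\xi)$ of [8] are obtained by taking $E=\mathbb E^L$ and $E=\mathbf E^L$ in

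$$V_\tau(\xi):=\inf_b\{E_{\tau,T}(\xi,b)+g(b)\}.\tag{2.1}$$

We also need three instantaneous kernels:

$$\mathbb S_t(a,b):=\sigma_{Y(t)}(b-a),\qquad D_t:=\delta_{\{(a,a)\mid a\in X(t)\}},\qquad \mathbf S_t:=D_t\square\mathbb S_t\square D_t .$$

Since $X$ has closed graph, an arc of finite cost satisfies $x(u^+)\in X(u)$ for $u<t$ and $x(u^-)\in X(u)$ for $u>s$. Cutting and concatenating arcs, and using the subadditivity of $\sigma_{Y(u)}$, we get

$$\mathbb E^L_{s,t}=\mathbb S_s\square\mathbf E^L_{s,t}\square\mathbb S_t,\qquad \mathbf E^L_{s,t}=\mathbf S_s\square\mathbf E^L_{s,t}\square\mathbf S_t=\mathbf E^L_{s,u}\square\mathbf E^L_{u,t}=\mathbf E^L_{s,u}\square\mathbb S_u\square\mathbf E^L_{u,t}.\tag{2.2}$$

The weak duality theorem [15, Theorem 1] states that

$$J^L_{s,t}(x)+J^K_{s,t}(y)\ge x(t)\cdot y(t)-x(s)\cdot y(s),\tag{2.3}$$

provided one of the two arcs satisfies its state constraint at both end-points. It follows from Fenchel's inequality and the formulas

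$$d(x\cdot y)=y(u^-)\cdot dx+x(u^+)\cdot dy=y(u^+)\cdot dx+x(u^-)\cdot dy.$$

For arcs continuous at $s$ and $t$, equality holds in (2.3) exactly when $(x,y)$ is a *Hamiltonian trajectory* [15, Theorem 2]. This means that $(-\dot y,\dot x)\in\partial H_u(x,y)$ a.e., that $(x(u^\pm),y(u^\pm))\in X(u)\times Y(u)$ for all $u$, and that $d\mu$-a.e., for both signs,

$$\pi_x(u)\in\mathcal N_{Y(u)}(y(u^\pm)),\qquad \pi_y(u)\in\mathcal N_{X(u)}(x(u^\pm)).$$

### 2.2. Convex evolutions.

**Definition 2.2.** A *convex evolution* is a family $E=(E_{s,t})_{0\le s<t\le T}$ of extended real-valued functions on $\mathbb R^n\times\mathbb R^n$ that satisfies (1.1), and such that $E_{s,t}$ is a kernel whenever $t-s$ is small enough.

A sequence of nondegenerate intervals $[s_k,t_k]$ *shrinks to* $\tau$ if $s_k,t_k\to\tau$. The intervals need not contain $\tau$. A point $a$ is *free* along such a sequence if there are $a_k,b_k\to a$ with

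$$\limsup_k E_{s_k,t_k}(a_k,b_k)\le0.$$

Let $X_E(\tau)$ be the set of points that are free along every sequence shrinking to $\tau$. Define $Y_E(\tau)$ in the same way from $E^\sharp=(E^\sharp_{s,t})$. Both sets are closed and convex, by the properties of upper epi-limits.

*Hypothesis 2.3.* For every $\tau\in[0,T]$:

(i) $X_E(\tau)$ and $Y_E(\tau)$ have nonempty interior.

(ii) For both $E$ and $E^\sharp$, a point that is free along one sequence shrinking to $\tau$ is free along all of them.

Condition (i) plays the role of the Slater condition. Condition (ii) holds, for instance, if $E_{s,t}$ epi-converges to some kernel as $s,t\to\tau$.

A *primal path* on a compact interval $I$ is any map $(x,A):I\to\mathbb R^n\times\mathbb R$ such that

$$E_{u,u'}(x(u),x(u'))\le A(u')-A(u)\qquad\text{for all }u<u'\text{ in }I.$$

No regularity is required of it. A *dual path* $(y,B)$ is defined in the same way from $E^\sharp$. By the definition of $E^\sharp$, for any primal path and any dual path,

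$$A+B-x\cdot y\quad\text{is nondecreasing.}\tag{2.4}$$

When this function is constant, we call $(x,A,y,B)$ an *extremal*.

### 2.3. Frames and clocks.

A *change of frame* is given by continuous maps $M:[0,T]\to GL(n)$, $m,\rho:[0,T]\to\mathbb R^n$ and $\gamma:[0,T]\to\mathbb R$. It replaces $E$ by

$$\tilde E_{s,t}(a,b):=E_{s,t}(M_sa+m_s,\,M_tb+m_t)+(\rho_s\cdot a+\gamma_s)-(\rho_t\cdot b+\gamma_t).$$

Changes of frame form a group. They transform paths by

$$\tilde x=M^{-1}(x-m),\quad \tilde A=A-\rho\cdot\tilde x-\gamma,\quad \tilde y=M^\top y-\rho,\quad \tilde B=B-y\cdot m+\gamma,\tag{2.5}$$

and they leave the function in (2.4) unchanged.

A *change of clock* is an increasing homeomorphism $\theta$ of $[0,T]$, acting by $\tilde E_{\theta(s),\theta(t)}:=E_{s,t}$. Both kinds of change preserve Definition 2.2 and Hypothesis 2.3.

## 3. Main results.

### 3.1. Representation.

Let $L$ be admissible. A *boundary kernel* at time $t$ is a kernel $P$ with $\mathbb S_t\le P\le D_t$. Thus staying at a point of $X(t)$ costs nothing, and no displacement is cheaper than a jump. We say that $E$ is *generated by* $L$ if there are boundary kernels $P_t$ and $Q_t$, depending on $t$ in an arbitrary way, such that

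$$E_{s,t}=P_s\,\square\,\mathbf E^L_{s,t}\,\square\,Q_t,\qquad 0\le s<t\le T.\tag{3.1}$$

**Theorem 3.1.** *For a family $E=(E_{s,t})$, the following are equivalent.*

*a) $E$ is a convex evolution that satisfies Hypothesis 2.3.*

*b) After a change of frame and a change of clock, $E$ is generated by an admissible Lagrangian.*

Suppose, for example, that a convex evolution epi-converges to the indicator of the diagonal as $s,t\to\tau$, for every $\tau$. Then $X_E=Y_E=\mathbb R^n$. The boundary kernels are trivial, and Theorem 3.1 produces a classical FCB problem over **AC** arcs, with a finite Hamiltonian.

The next result describes the evolutions attached to a given Lagrangian.

**Theorem 3.2.** *Let $L$ be admissible. A family $E$ is generated by $L$ if and only if it is a convex evolution with $\mathbb E^L\le E\le\mathbf E^L$. In that case $X_E=X$, $Y_E=Y$, all primal and dual paths are in **BV**, and the following hold.*

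*a) For a.e. $t$, the functions $(x,v)\mapsto h^{-1}E_{t,t+h}(x,x+hv)$ epi-converge to $L(t,\cdot,\cdot)$ as $h\downarrow0$.*

*b) Two choices of boundary kernels in (3.1) give the same $E$ if and only if they have the same entrance costs $P_s\square\mathbf S_s$ for $s<T$ and the same exit costs $\mathbf S_t\square Q_t$ for $t>0$.*

In particular, every value function (2.1) generated by $L$ satisfies $\mathbb V_\tau\le V_\tau\le\mathbf V_\tau$, and both bounds are attained.

We can also say when the two transformations are needed, and how unique the frame is.

**Theorem 3.3.** *Let $E$ be a convex evolution that satisfies Hypothesis 2.3.*

*a) $E$ is generated by an admissible Lagrangian in the given frame and clock if and only if the following holds for every $\tau$. The values at $\tau$ of the **AC** primal paths defined near $\tau$ are dense in $X_E(\tau)$, and those of the **AC** dual paths are dense in $Y_E(\tau)$.*

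*b) Suppose one frame serves in Theorem 3.1, with some clock. Another frame serves, with some clock, if and only if the change from one to the other has **BV** coefficients.*

### 3.2. Characteristics.

Over short intervals, the characteristic method extends to all these evolutions.

**Theorem 3.4.** *Let $E$ be generated by an admissible $L$. In (3.1) one may take for $P_s$ any epi-cluster point of $E_{s,u}$ as $u\downarrow s$, and for $Q_t$ any epi-cluster point of $E_{u,t}$ as $u\uparrow t$. With this choice, and for $t-s$ small enough, $(-p,q)\in\partial E_{s,t}(a,b)$ if and only if there is a Hamiltonian trajectory $(x,y)$ on $[s,t]$, continuous at $s$ and $t$, such that*

$$(-p,y(s))\in\partial P_s(a,x(s))\qquad\text{and}\qquad(-y(t),q)\in\partial Q_t(x(t),b).$$

These two inclusions take the place of the conditions on the end-point jumps in [8, Theorems 3.8 and 3.10]. The four theorems are proved in section 6.

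## 4. Paths of a convex evolution.

In this section $E$ is a convex evolution that satisfies Hypothesis 2.3. We write $X$ and $Y$ for $X_E$ and $Y_E$.

### 4.1. Existence of paths.

**Lemma 4.1.** *There are $\delta,r,C>0$ such that, whenever $s<u<t$ and $t-s\le\delta$, the function $E_{s,t}$ is a kernel and the following hold.*

*a) The estimates*

$$E_{s,t}(a,b)\ge-C(1+|a|+|b|),\qquad E_{s,u}(a,b)+E_{u,t}(b,c)\ge r|b|-C(1+|a|+|c|)$$

*are valid for $E$, and also for $E^\sharp$.*

*b) $E^\sharp_{s,t}=E^\sharp_{s,u}\square E^\sharp_{u,t}$. The infima in this product and in (1.1) are attained.*

*Proof.* By compactness it suffices to work near a fixed $\tau$. Choose $p^0,\dots,p^n\in Y(\tau)$, a point $\bar p$ and $r>0$ such that $\max_i(p^i-\bar p)\cdot d\ge2r|d|$ for all $d$.

For all $s<t$ close to $\tau$ and each $i$, there are $p,q$ within $r$ of $p^i$ with $E^\sharp_{s,t}(p,q)\le1$. Then $E_{s,t}(a,b)\ge q\cdot b-p\cdot a-1$. Maximizing over $i$ gives

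$$E_{s,t}(a,b)\ge\bar p\cdot b+r|b|-C(1+|a|),\qquad E_{s,t}(a,b)\ge-\bar p\cdot a+r|a|-C(1+|b|).$$

This implies a) for $E$, after enlarging $C$. The same argument with a simplex in $X(\tau)$ gives a) for $E^\sharp$. It also shows that a fixed point $\bar a$ is interior to both projections of $\operatorname{dom}E_{s,t}$, for all $s<t$ near $\tau$.

Consequently, the range of $(a,b,c)\mapsto(a,b,b,c)$ meets the relative interior of $\operatorname{dom}E_{s,u}\times\operatorname{dom}E_{u,t}$. The rule for conjugating a composition with a linear map [12, Theorem 16.3] gives the identity in b). Attainment follows from a) and lower semicontinuity. ∎

We call an interval *short* if its length is at most $\delta$.

**Lemma 4.2.** *Let $[s,t]$ be short. Every primal path on $[s,t]$ with $A(s)=0$ satisfies*

$$|x(u)|+|A(u)|\le C'(1+|x(s)|+|x(t)|+|A(t)|),\tag{4.1}$$

*where $C'$ depends only on $r$ and $C$. If $E_{s,t}(a,b)<+\infty$, there is such a path with $x(s)=a$, $x(t)=b$ and $A(t)=E_{s,t}(a,b)$. The same holds for dual paths.*

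*Proof.* Estimate (4.1) follows from Lemma 4.1 a) and the path inequalities for the pairs $(s,u)$ and $(u,t)$.

Let $F\subset[s,t]$ be a finite set containing $s$ and $t$. By Lemma 4.1 b), we can choose $x$ on $F$, with end-points $a$ and $b$, so that the costs of the consecutive steps add up to $E_{s,t}(a,b)$. Let $A$ be the partial sums of these costs. By (1.1), the path inequalities hold for all pairs in $F$, and so (4.1) holds on $F$.

Consider all maps on $[s,t]$ that have the prescribed end values and obey (4.1). They form a compact set for pointwise convergence. Each path inequality defines a closed subset, and we have just shown that finitely many of these subsets always intersect. Hence they all do. ∎

**Lemma 4.3.** *If $[s_k,t_k]$ shrinks to $\tau$ and $(a_k,b_k)\to(a,b)$, then*

$$\liminf_kE_{s_k,t_k}(a_k,b_k)\ge\sigma_{Y(\tau)}(b-a).\tag{4.2}$$

*The map $X$ has closed graph. If $(x,A)$ is a primal path, $u_k\to u$, $u_k\ne u$ and $x(u_k)\to a$, then $a\in X(u)$. The dual statements also hold.*

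*Proof.* For $p\in Y(\tau)$, take $p_k,q_k\to p$ with $\limsup_k E^\sharp_{s_k,t_k}(p_k,q_k)\le0$. Fenchel's inequality bounds the lower limit in (4.2) from below by $p\cdot(b-a)$. This proves (4.2).

If $a_k\in X(\tau_k)$ and $(\tau_k,a_k)\to(\tau,a)$, a diagonal argument shows that $a$ is free along some sequence shrinking to $\tau$. By Hypothesis 2.3(ii), $a\in X(\tau)$.

For the last assertion, pass to a strictly monotone subsequence of $(u_k)$ along which $A(u_k)$ converges. This is possible by (4.1). Then $a$ is free along the intervals with end-points $u_k$ and $u_{k+1}$, so $a\in X(u)$. ∎

### 4.2. Continuous extremals.

An extremal is *interior* if $(x(u),y(u))\in\operatorname{int}X(u)\times\operatorname{int}Y(u)$ for all $u$ in its interval.

**Proposition 4.4.** *The maps $X$ and $Y$ are continuous. Given $(\bar x,\bar y)\in\operatorname{int}X(\tau)\times\operatorname{int}Y(\tau)$ and $\varepsilon>0$, there is a continuous interior extremal on a neighborhood of $\tau$ whose component $(x,y)$ stays within $\varepsilon$ of $(\bar x,\bar y)$.*

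*Proof.* We proceed in three steps.

1. Let $(\bar x,\bar y)\in X(\tau)\times Y(\tau)$ and $[s_k,t_k]:=[\tau-\frac1k,\tau+\frac1k]\cap[0,T]$. Take $a_k,b_k\to\bar x$ and $p_k,q_k\to\bar y$ as in the definition of free points. The nonnegative numbers

$$g_k:=E_{s_k,t_k}(a_k,b_k)+E^\sharp_{s_k,t_k}(p_k,q_k)-q_k\cdot b_k+p_k\cdot a_k$$

tend to zero. By the Brøndsted–Rockafellar theorem [5], we may move the points by at most $\sqrt{g_k}$ and assume that $g_k=0$. The two costs then have a sum that tends to zero. By (4.2) and its dual, each of them tends to zero.

Lemma 4.2 gives uniformly bounded primal and dual paths $(x_k,A_k)$ and $(y_k,B_k)$ that realize these costs. The function in (2.4) takes equal values at $s_k$ and $t_k$, so the paths form an extremal.

2. Suppose that $u_k\in(s_k,t_k)$ and $x_k(u_k)\to a$ along a subsequence. Applying (4.2) on $[s_k,u_k]$ and on $[u_k,t_k]$ gives

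$$\sigma_{Y(\tau)}(a-\bar x)+\sigma_{Y(\tau)}(\bar x-a)\le0.$$

Since $Y(\tau)$ has nonempty interior, $a=\bar x$. Thus $x_k\to\bar x$ uniformly, and likewise $y_k\to\bar y$.

For every $u\in[s_k,t_k]$, the set $X(u)$ contains the cluster values of $x_k$ at $u$, by Lemma 4.3. Hence $\operatorname{dist}(\bar x,X(u))\le\sup|x_k-\bar x|$. So $X$ is inner semicontinuous, and so is $Y$.

3. Now let $(\bar x,\bar y)$ be interior. A small closed ball around it lies in $\operatorname{int}X(u)\times\operatorname{int}Y(u)$ for all $u$ near $\tau$. Fix $k$ so large that $(x_k,y_k)$ stays in this ball, and drop the index.

Let $(x',A',y',B')$ be a cluster value of the extremal from the right at $u$. By (4.2) and its dual,

$$A'-A(u)\ge\sigma_{Y(u)}(x'-x(u)),\qquad B'-B(u)\ge\sigma_{X(u)}(y'-y(u)).$$

By extremality, the left sides add up to $y(u)\cdot(x'-x(u))+x'\cdot(y'-y(u))$. Since $y(u)\in\operatorname{int}Y(u)$ and $x'\in\operatorname{int}X(u)$, this forces $x'=x(u)$ and $y'=y(u)$. The two left sides are then nonnegative with sum zero, so $A'=A(u)$ and $B'=B(u)$. Continuity from the left is proved in the same way. ∎

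### 4.3. The moving frame.

The next proposition is the source of bounded variation.

**Proposition 4.5.** *There is a change of frame after which every primal path and every dual path is in **BV**.*

*Proof.* Fix $\tau$. By Proposition 4.4, on a compact neighborhood $I$ of $\tau$ there are continuous primal paths $(x^i,A^i)$ and continuous dual paths $(y^i,B^i)$, $i=0,\dots,n$, such that at each time both the $x^i$ and the $y^i$ are affinely independent. On $I$ define

$$m=x^0,\qquad Me_i=x^i-x^0\quad(i=1,\dots,n),\qquad\rho=M^\top y^0,\qquad\gamma=A^0,$$

where $e_1,\dots,e_n$ is the standard basis. We pass to this frame and omit the tildes. By (2.5),

$$x^0=0,\qquad A^0=0,\qquad x^i=e_i\quad(i\ge1),\qquad y^0=0,$$

and $y^1,\dots,y^n$ are linearly independent.

Let $(x,A)$ and $(y,B)$ be arbitrary primal and dual paths on subintervals of $I$. We apply (2.4) repeatedly.

- Pairing $(y,B)$ with $(x^0,A^0)$ shows that $B$ is monotone. In particular, $B^0$ is monotone.
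- Pairing $(x,A)$ with $(y^0,B^0)$ shows that $A+B^0$ is monotone, so $A\in\mathbf{BV}$.
- It follows that $x\cdot y\in\mathbf{BV}$ for every primal path and every dual path.
- Taking $x=e_i$ gives $y\in\mathbf{BV}$. In particular, the matrix with rows $y^1,\dots,y^n$ is continuous, invertible and **BV**, so its inverse is **BV**.
- Taking $y=y^i$ for $i=1,\dots,n$ now gives $x\in\mathbf{BV}$.

Finally, partition $[0,T]$ into finitely many closed intervals, each carrying such a frame. A constant change of frame preserves bounded variation. We may therefore adjust the frames successively so that they agree at the partition points. ∎

## 5. Test families.

We now construct a Lagrangian from a countable set of extremals. In this section $X$ and $Y$ are continuous maps whose values are closed convex sets with nonempty interior.

**Definition 5.1.** A *test family* is a countable family of **AC** maps $(x^\alpha,A^\alpha,y^\alpha,B^\alpha)$, defined on compact intervals $I_\alpha$, with the following properties.

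a) $(x^\alpha(t),y^\alpha(t))\in\operatorname{int}X(t)\times\operatorname{int}Y(t)$ for $t\in I_\alpha$.

b) For every $t$, the points $(x^\alpha(t),y^\alpha(t))$ with $\alpha\in\mathcal A(t)$ are dense in $X(t)\times Y(t)$. Here $\mathcal A(t)$ is the set of $\alpha$ such that $I_\alpha$ is a neighborhood of $t$.

c) $A^\alpha+B^\beta-x^\alpha\cdot y^\beta$ is nondecreasing on $I_\alpha\cap I_\beta$, and it is constant when $\alpha=\beta$.

An admissible $L$ *fits* the family if its state constraints are $X$ and $Y$ and, for every $\alpha$,

$$\dot A^\alpha=L(t,x^\alpha,\dot x^\alpha),\qquad \dot B^\alpha=K(t,y^\alpha,\dot y^\alpha)\qquad\text{a.e. on }I_\alpha.$$

We will obtain b) by the following *selection argument*. Suppose we have a collection of maps satisfying a), and that for every $\tau$ each point of $\operatorname{int}X(\tau)\times\operatorname{int}Y(\tau)$ is approximated uniformly near $\tau$ by members of the collection. For each rational open ball, consider the members whose component $(x,y)$ stays in that ball. By Lindelöf's theorem, countably many of them have intervals whose interiors cover the same set of times. The union of these countable subcollections satisfies b).

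**Proposition 5.2.** *Every test family is fitted by an admissible Lagrangian. For a.e. $t$, any such Lagrangian and its dual are given by*

$$\begin{aligned}L(t,x,v)&=\delta_{X(t)}(x)+\sup_{\alpha\in\mathcal A(t)}\{y^\alpha(t)\cdot v+\dot y^\alpha(t)\cdot x-\dot B^\alpha(t)\},\\ K(t,y,w)&=\delta_{Y(t)}(y)+\sup_{\alpha\in\mathcal A(t)}\{x^\alpha(t)\cdot w+\dot x^\alpha(t)\cdot y-\dot A^\alpha(t)\}.\end{aligned}\tag{5.1}$$

*Proof.* Fix $t$ at which all members with $\alpha\in\mathcal A(t)$ are differentiable, and omit $t$ from the notation. Define $L$ and $K$ by (5.1). Differentiating c) gives

$$\dot A^\alpha+\dot B^\beta\ge y^\beta\cdot\dot x^\alpha+\dot y^\beta\cdot x^\alpha,$$

with equality when $\alpha=\beta$. Hence $L(x^\alpha,\dot x^\alpha)=\dot A^\alpha$ and $K(y^\alpha,\dot y^\alpha)=\dot B^\alpha$. By b) and convexity, the first projections of $\operatorname{dom}L$ and $\operatorname{dom}K$ contain $\operatorname{int}X$ and $\operatorname{int}Y$, respectively.

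We claim that $K$ is the dual of $L$. Consider the concave-convex functions

$$h_1(x,y):=\sup_v\{y\cdot v-L(x,v)\},\qquad h_2(x,y):=\inf_w\{K(y,w)-w\cdot x\}.$$

On $\operatorname{int}X\times\operatorname{int}Y$, both satisfy

$$h_j(x^\alpha,y)\ge y\cdot\dot x^\alpha-\dot A^\alpha,\qquad h_j(x,y^\alpha)\le\dot B^\alpha-\dot y^\alpha\cdot x.\tag{5.2}$$

Every interior point is a convex combination of the $x^\alpha$, or of the $y^\alpha$. So both functions are finite on that set, and hence continuous there [12, Theorem 35.1]. The two bounds in (5.2) coincide at $(x^\alpha,y^\alpha)$, and density gives $h_1=h_2$. Therefore

$$L(x,v)+K(y,w)\ge y\cdot v+w\cdot x$$

for interior $x$ and $y$. The inequality extends to all points by convexity, along segments toward $(x^\alpha,\dot x^\alpha)$ and $(y^\alpha,\dot y^\alpha)$. Thus $K$ majorizes the dual of $L$.

Conversely, the dual of $L$ majorizes the supremum in the second line of (5.1). It equals $+\infty$ for $y\notin Y$, because $L(x^\alpha,\dot x^\alpha+d)\le\dot A^\alpha+\sigma_Y(d)$ for all $d$. The claim follows.

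At the remaining times, which form a null set, put $L(t,x,v)=\delta_{X(t)}(x)+\sigma_{Y(t)}(v)$. Countable suprema preserve normality, so Hypothesis 2.1(i) holds. Condition (ii) is clear. For (iii), write $x$ and $y$, for $t$ near $\tau$, as convex combinations of finitely many $x^\alpha(t)$ and $y^\alpha(t)$. Then (5.2) bounds $H=h_1$ on both sides by integrable functions.

Finally, suppose $L'$ also fits the family, with dual $K'$. For a.e. $t$, Fenchel's inequality gives $L'\ge L$ and $K'\ge K$. Conjugating the second inequality gives $L'\le L$. ∎

**Proposition 5.3.** *Let $L$ be admissible and $(\bar x,\bar y)\in\operatorname{int}X(\tau)\times\operatorname{int}Y(\tau)$. Near $\tau$ there is an **AC** Hamiltonian trajectory, with finite primal and dual costs, that passes through $(\bar x,\bar y)$ at time $\tau$. Moreover, $L$ fits some test family.*

*Proof.* For $t$ near $\tau$, the function $H(t,\cdot,\cdot)$ is finite and concave-convex on a fixed neighborhood of $(\bar x,\bar y)$. Apply Hypothesis 2.1(iii) at the vertices and centers of two small simplices around $\bar x$ and $\bar y$. By convexity, $|H|$ and $|\partial H_t|$ are then bounded on a smaller ball by an integrable function of $t$.

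Under this bound, the inclusion $(-\dot y,\dot x)\in\partial H_t(x,y)$ has local **AC** solutions from any interior initial point, forward and backward in time [13]. Along a solution, the functions

$$L(t,x,\dot x)=y\cdot\dot x-H(t,x,y),\qquad K(t,y,\dot y)=x\cdot\dot y+H(t,x,y)$$

are integrable. Let $A$ and $B$ be their primitives. Property c) follows from Fenchel's inequality, and the selection argument completes the proof. ∎

**Lemma 5.4.** *Let $L$ fit a test family. Let $(x,A)$ be a map on $[s,t]$ such that $A+B^\alpha-x\cdot y^\alpha$ is nondecreasing on $[s,t]\cap I_\alpha$ for every $\alpha$. Then $(x,A)\in\mathbf{BV}$. If in addition $x(u)\in X(u)$ a.e., then*

$$J^L_{s,t}(x)\le A(t)-A(s).$$

*The dual statement also holds.*

*Proof.* Near any given time, choose $n+1$ members whose $y^\alpha$ are affinely independent. Then $(x,A)$ is recovered from the corresponding $n+1$ monotone functions by an affine map with **AC** coefficients. So $(x,A)\in\mathbf{BV}$.

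On the part of $[s,t]$ interior to $I_\alpha$, the measure

$$dA-y^\alpha\cdot dx+(\dot B^\alpha-\dot y^\alpha\cdot x)\,du$$

is nonnegative. Its absolutely continuous part, together with (5.1), gives $\dot A\ge L(u,x,\dot x)$ a.e. Its singular part gives $\pi_A\ge y^\alpha\cdot\pi_x$ $d\mu$-a.e. The family is countable, so b) yields $\pi_A\ge\sigma_{Y(u)}(\pi_x)$ $d\mu$-a.e. It remains to integrate. ∎

We record two estimates for a member $\beta$ of a test family fitted by $L$. By (2.3), for $[s,t]\subset I_\beta$,

$$\mathbb E^L_{s,t}(a,b)\ge y^\beta(t)\cdot b-y^\beta(s)\cdot a-B^\beta(t)+B^\beta(s).\tag{5.3}$$

By property a) and compactness, there is $r>0$ such that

$$\sigma_{Y(u)}(d)\ge y^\beta(u)\cdot d+r|d|,\qquad u\in I_\beta,\ d\in\mathbb R^n.\tag{5.4}$$

## 6. Proof of main results.

### 6.1. From a Lagrangian to an evolution.

**Proposition 6.1.** *If $E$ is generated by an admissible $L$, then $E$ is a convex evolution and $\mathbb E^L\le E\le\mathbf E^L$.*

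*Proof.* The bounds follow from $\mathbb S\le P,Q\le D$ and (2.2). We also have $\mathbb S_u\le Q_u\square P_u\le D_u$, so (2.2) gives (1.1). Convexity is clear.

Fix a test family fitted by $L$. If $t-s$ is small enough, then $[s,t]$ carries $n+1$ members whose $y^\alpha$ are affinely independent throughout. Any one of them, say $\beta$, shows that $E_{s,t}$ is finite somewhere. By (5.3), $E_{s,t}$ is proper.

To prove lower semicontinuity, let $(a_k,b_k)\to(a,b)$. Let $x_k$ be arcs with end-points in $X(s)$ and $X(t)$ such that

$$P_s(a_k,x_k(s))+J^L_{s,t}(x_k)+Q_t(x_k(t),b_k)\to\ell<+\infty.$$

By (5.3) and (5.4), the left side is at least $r|x_k(s)-a_k|+r|b_k-x_k(t)|$ minus a constant. Hence the end-points are bounded, and so is $J^L_{s,t}(x_k)$.

Take $x_k$ right-continuous on $(s,t)$, and set $A_k(s)=0$ and $A_k(u)=J^L_{s,u}(x_k)$. By (2.3), each function $A_k+B^\alpha-x_k\cdot y^\alpha$ is nondecreasing. For the $n+1$ chosen members, these functions are bounded uniformly in $k$.

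Apply Helly's theorem, and invert the affine map used in Lemma 5.4. Along a subsequence, $(x_k,A_k)$ converges pointwise to some $(x,A)$. The limit inherits all the monotonicity properties, and $x(u)\in X(u)$ for all $u$. Lemma 5.4 gives $J^L_{s,t}(x)\le\lim_kJ^L_{s,t}(x_k)$. Since $P_s$ and $Q_t$ are l.s.c., we conclude that $E_{s,t}(a,b)\le\ell$. ∎

**Proposition 6.2.** *Let $L$ be admissible, and let $E$ be a convex evolution with $\mathbb E^L\le E\le\mathbf E^L$. Then Hypothesis 2.3 holds, with $X_E=X$ and $Y_E=Y$. The members of any test family fitted by $L$ are extremals of $E$.*

*Proof.* By (2.3), $E^\sharp\le(\mathbb E^L)^\sharp\le\mathbf E^K$. Together with $E\le\mathbf E^L$, this shows that the members are extremals. By continuity, $x^\alpha(\tau)\in X_E(\tau)$ and $y^\alpha(\tau)\in Y_E(\tau)$ for $\alpha\in\mathcal A(\tau)$. Hence $X(\tau)\subset X_E(\tau)$ and $Y(\tau)\subset Y_E(\tau)$.

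It remains to show that a point that is free along some sequence $[s_k,t_k]$ shrinking to $\tau$ lies in $X(\tau)$, or in $Y(\tau)$ in the dual case. Fix $\beta\in\mathcal A(\tau)$.

Suppose $a$ is free for $E$, with associated points $a_k,b_k\to a$. Since $\mathbb E^L\le E$, there are arcs $x_k$ from $a_k$ to $b_k$ with $\limsup_kJ^L_{s_k,t_k}(x_k)\le0$. Put $\xi_k:=x_k(s_k^+)\in X(s_k)$. Apply (5.4) to the initial jump and (5.3) to the rest of the arc. This gives

$$J^L_{s_k,t_k}(x_k)\ge r|\xi_k-a_k|+o(1).$$

So $\xi_k\to a$, and $a\in X(\tau)$.

Suppose $p$ is free for $E^\sharp$, with associated points $p_k,q_k\to p$. Let $p-d_k$ be the projection of $p$ onto $Y(t_k)$. Then $(d_k)$ is bounded and $p\cdot d_k-\sigma_{Y(t_k)}(d_k)=|d_k|^2$. For a small fixed $\varepsilon>0$, consider the arc that follows $x^\beta$ and then jumps by $\varepsilon d_k$ at time $t_k$. It ends in $X(t_k)$. Since $E\le\mathbf E^L$, testing with this arc gives

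$$E^\sharp_{s_k,t_k}(p_k,q_k)\ge\varepsilon|d_k|^2+o(1).$$

So $d_k\to0$, and $p\in Y(\tau)$. ∎

### 6.2. From an evolution to a Lagrangian.

**Proposition 6.3.** *Let $E$ be a convex evolution that satisfies Hypothesis 2.3. Suppose that some test family for $X_E$ and $Y_E$ consists of extremals of $E$, and let $L$ fit it. Then all paths are in **BV**, and (3.1) holds with $P_s$ and $Q_t$ chosen as in Theorem 3.4.*

*Proof.* Paths are in **BV** by (2.4) and Lemma 5.4.

Let $P_s$ be the epi-limit of $E_{s,u_k}$ along a sequence $u_k\downarrow s$, and choose $Q_t$ similarly. By (4.2) and the definition of $X_E$, these are boundary kernels. Put $F_{s,t}:=P_s\square\mathbf E^L_{s,t}\square Q_t$. Both $E$ and $F$ satisfy (1.1), the latter by Proposition 6.1. It is therefore enough to prove that $E_{s,t}=F_{s,t}$ on short intervals.

Let $E_{s,t}(a,b)<+\infty$, and take the path $(x,A)$ from Lemma 4.2. Let $(\hat x,\hat A)$ be obtained from it by replacing the values at $s$ and $t$ with the one-sided limits. By Lemma 4.3, $\hat x(u)\in X(u)$ at every continuity point of $\hat x$, including $s$ and $t$. Epi-convergence gives

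$$A(s^+)-A(s)\ge\liminf_kE_{s,u_k}(a,x(u_k))\ge P_s(a,\hat x(s)),$$

and a similar inequality holds at $t$. Applying Lemma 5.4 to $(\hat x,\hat A)$, we obtain

$$E_{s,t}(a,b)\ge P_s(a,\hat x(s))+J^L_{s,t}(\hat x)+Q_t(\hat x(t),b).\tag{6.1}$$

Thus $E_{s,t}\ge F_{s,t}$.

The kernels $E^\sharp_{s,u_k}$ epi-converge to $P_s^\sharp$, and likewise at $t$. So the same argument applies to dual paths. For each $(p,q)\in\operatorname{dom}E^\sharp_{s,t}$ it gives an arc $\hat y$, continuous at $s$ and $t$, with

$$E^\sharp_{s,t}(p,q)\ge P^\sharp_s(p,\hat y(s))+J^K_{s,t}(\hat y)+Q^\sharp_t(\hat y(t),q).\tag{6.2}$$

By (2.3) and Fenchel's inequality for $P_s$ and $Q_t$, the right side of (6.2) is at least $F^\sharp_{s,t}(p,q)$, whatever the arc $\hat y$. Hence $E^\sharp_{s,t}\ge F^\sharp_{s,t}$, and

$$E_{s,t}=E^{\sharp\sharp}_{s,t}\le F^{\sharp\sharp}_{s,t}\le F_{s,t}.\qquad∎$$

### 6.3. Proof of Theorem 3.1.

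That b) implies a) follows from Propositions 6.1 and 6.2, because a) is invariant under changes of frame and clock.

Assume a), and pass to the frame of Proposition 4.5. Proposition 4.4 and the selection argument give countably many continuous interior extremals $\zeta^\alpha$ that satisfy a) and b) of Definition 5.1. They satisfy c) by (2.4), and they are in **BV**. Choose $\varepsilon_\alpha>0$ with $\sum_\alpha\varepsilon_\alpha\operatorname{Var}(\zeta^\alpha;I_\alpha)<+\infty$. Let $\theta(t)$ be the multiple of

$$t+\sum_\alpha\varepsilon_\alpha\operatorname{Var}(\zeta^\alpha;I_\alpha\cap[0,t])$$

for which $\theta(T)=T$. This function is continuous and strictly increasing, so it is a change of clock. In the new clock every $\zeta^\alpha$ is Lipschitz, so the $\zeta^\alpha$ form a test family. Propositions 5.2 and 6.3 give b). ∎

### 6.4. Proof of Theorem 3.2.

The equivalence, the identities $X_E=X$ and $Y_E=Y$, and the bounded variation of paths follow from Propositions 5.3 and 6.1–6.3. Fix a test family fitted by $L$.

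a) Take $t<T$ at which (5.1) holds and the members with $\alpha\in\mathcal A(t)$ are differentiable. Set

$$L_h(x,v):=h^{-1}E_{t,t+h}(x,x+hv).$$

Its dual Lagrangian is $K_h(y,w)=h^{-1}E^\sharp_{t,t+h}(y-hw,y)$. Suppose $L_h$ epi-converges to $L'$ along a sequence $h\downarrow0$. If $(x_h,v_h)\to(x,v)$, then

$$L_h(x_h,v_h)\ge h^{-1}\big[y^\alpha(t+h)\cdot(x_h+hv_h)-y^\alpha(t)\cdot x_h-B^\alpha(t+h)+B^\alpha(t)\big].$$

The right side tends to $y^\alpha(t)\cdot v+\dot y^\alpha(t)\cdot x-\dot B^\alpha(t)$. If the left side stays bounded above, then $x$ is free along a sequence shrinking to $t$, so $x\in X(t)$. By (5.1), $L'\ge L(t,\cdot,\cdot)$.

The path $(x^\alpha,A^\alpha)$ shows that $L'(x^\alpha(t),\dot x^\alpha(t))\le\dot A^\alpha(t)$, so $L'$ is proper. Hence $K_h$ epi-converges to the dual $K'$ of $L'$. The symmetric argument gives $K'\ge K(t,\cdot,\cdot)$, that is, $L'\le L(t,\cdot,\cdot)$. So every epi-cluster point of $L_h$ equals $L(t,\cdot,\cdot)$.

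b) Sufficiency follows from (2.2). For necessity, let $P'$ be the epi-limit of $E_{s,u_k}$ along a sequence $u_k\downarrow s$. We show that $P_s\square\mathbf S_s=P'\square\mathbf S_s$, where the right side depends only on $E$.

Let $\xi\in\operatorname{int}X(s)$, and let $x$ be an interior **AC** arc of finite cost issuing from $\xi$, as in Proposition 5.3. Then $E_{s,u_k}(a,x(u_k))\le P_s(a,\xi)+o(1)$, so $P'(a,\xi)\le P_s(a,\xi)$. This extends to all $\xi\in X(s)$, by convexity and lower semicontinuity along segments toward $(\bar a,\bar a)$ with $\bar a\in\operatorname{int}X(s)$. Hence $P'\square\mathbf S_s\le P_s\square\mathbf S_s$.

Conversely, let $b\in X(s)$ and $P'(a,b)<+\infty$. By (3.1), there are $(a_k,b_k)\to(a,b)$ and $\xi_k\in X(s)$ such that

$$\limsup_k\big[P_s(a_k,\xi_k)+\mathbb E^L_{s,u_k}(\xi_k,b_k)\big]\le P'(a,b).$$

By (5.3) and (5.4), the sequence $(\xi_k)$ is bounded. Let $\xi$ be a cluster point. Using (5.3) for every $\beta\in\mathcal A(s)$, we obtain

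$$P'(a,b)\ge P_s(a,\xi)+\sigma_{Y(s)}(b-\xi)\ge(P_s\square\mathbf S_s)(a,b).$$

Since $\mathbf S_s\square\mathbf S_s=\mathbf S_s$, the reverse inequality follows. The exit costs are treated symmetrically. ∎

### 6.5. Proof of Theorem 3.3.

a) Necessity follows from Propositions 5.3, 6.1 and 6.2. For sufficiency we show that every continuous interior extremal $(x,A,y,B)$ is **AC**. Proposition 4.4, the selection argument and Propositions 5.2 and 6.3 then apply without any transformation.

Fix a time $\tau$ in the interval of the extremal. Choose finitely many **AC** dual paths whose values at $\tau$ contain $y(\tau)$ in the interior of their convex hull. Choose **AC** primal paths around $x(\tau)$ in the same way. Let $\Delta$ denote increments between times $u<u'$ close to $\tau$. By (2.4), there are $r>0$ and a nondecreasing **AC** function $\omega$ such that

$$\Delta A\ge y(u)\cdot\Delta x+r|\Delta x|-\Delta\omega,\qquad\Delta B\ge x(u')\cdot\Delta y+r|\Delta y|-\Delta\omega .$$

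Extremality means that $\Delta A+\Delta B=y(u)\cdot\Delta x+x(u')\cdot\Delta y$. Hence

$$r(|\Delta x|+|\Delta y|)\le2\Delta\omega,\qquad|\Delta A-y(u)\cdot\Delta x|\le\Delta\omega.$$

So $x$, $y$ and $A$ are **AC**, and then so is $B$.

b) Suppose both frames serve. By Theorem 3.2, all paths are **BV** in both frames, since bounded variation does not depend on the clock. Apply (2.5) locally to $n+1$ continuous primal paths with affinely independent values. It shows that $M$ and $m$ are **BV**. Applied to one dual path and one primal path, it then shows that $\rho$ and $\gamma$ are **BV**.

Conversely, a change of frame with **BV** coefficients keeps all paths in **BV**. This is the only property of the frame used in subsection 6.3. ∎

### 6.6. Proof of Theorem 3.4.

The first assertion follows from Propositions 6.1–6.3. Let $[s,t]$ be short.

Suppose $(-p,q)\in\partial E_{s,t}(a,b)$. Then the left sides of (6.1) and (6.2) add up to $q\cdot b-p\cdot a$. The right sides group into three pairs, each bounded below by (2.3) or by Fenchel's inequality. These three lower bounds also add up to $q\cdot b-p\cdot a$. So all three are equalities, which are the asserted conditions for $(\hat x,\hat y)$.

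Conversely, suppose the three equalities hold for $(x,y)$. By (3.1), the sum of the three primal terms is at least $E_{s,t}(a,b)$. As noted after (6.2), the sum of the three dual terms is at least $E^\sharp_{s,t}(p,q)$. Therefore $E_{s,t}(a,b)+E^\sharp_{s,t}(p,q)\le q\cdot b-p\cdot a$, which is the subgradient relation. ∎

## 7. Some examples.

We take $n=1$ throughout.

### 7.1. Example 1: the frame is needed.

Let $w$ be continuous with unbounded variation, and set

$$E_{s,t}(a,b)=\frac{|b-a-w(t)+w(s)|^2}{2(t-s)}.$$

The change of frame with $m=w$ turns $E$ into the fundamental kernel of $L=v^2/2$, so Hypothesis 2.3 holds. However, $(w,0)$ is a primal path. By Theorem 3.2, no admissible Lagrangian generates $E$ in the original frame, whatever the clock.

### 7.2. Example 2: the clock is needed.

Let $\kappa$ be a singular increasing homeomorphism of $[0,T]$, and set

$$E_{s,t}(a,b)=\frac{|b-a|^2}{2(\kappa(t)-\kappa(s))}.$$

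The change of clock $\kappa$ again produces $L=v^2/2$. Along an extremal, $y$ is constant and $x-y\kappa$ is constant. So, for two extremals,

$$(x-x')(y-y')=(y-y')^2\kappa+\text{const}.$$

By (2.5), the left side does not depend on the frame. It would be **AC** for any two members of a test family, and by density we could choose them with $y\ne y'$. Hence no admissible Lagrangian generates $E$ in the original clock, whatever the frame.

### 7.3. Example 3: a continuum of value functions.

Consider the data of [8, Example 1]: $L$ is the indicator of $\{x\ge0,\ v\le0\}$, and $g(a)=\frac12(a+1)^2$. Here $K=L$ and $X=Y=[0,+\infty)$. The kernel $\mathbf E^L_{s,t}$ is the indicator of $\{0\le b\le a\}$. For $\lambda\in(0,+\infty)$, the function

$$Q^\lambda(a,b):=\delta_{(-\infty,0]}(b-a)+\tfrac\lambda2\min\{b,0\}^2$$

is a boundary kernel. With this exit cost and any entrance cost, (2.1) gives

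$$V^\lambda_\tau(\xi)=\frac{\lambda}{2(1+\lambda)}+\delta_{[0,+\infty)}(\xi).$$

The limits $\lambda\to0$ and $\lambda\to+\infty$ are the functions $\mathbb V_\tau$ and $\mathbf V_\tau$ computed in [8].

The dual problem of [8] has terminal cost $g-\frac12$ and initial state $-\eta$. With the same exit cost, its value function is

$$W^\lambda_\tau(\eta)=-\frac1{2(1+\lambda)}+\delta_{(-\infty,0]}(\eta).$$

Thus $(V^\lambda_\tau)^*=W^{1/\lambda}_\tau$. The crossed pairing of the two value functions in [8, Theorem 3.6] is the extreme case of this relation. For $\lambda=1$, a single rule serves both the primal and the dual problem.

### 7.4. Example 4: what Hypothesis 2.3 excludes.

Fix $\tau\in(0,T)$, and set

$$E_{s,t}(a,b)=\delta_{\{0\}}(b-a)+\begin{cases}\max\{|a|-1,0\}&\text{if }s\le\tau<t,\\0&\text{otherwise.}\end{cases}$$

This convex evolution satisfies Hypothesis 2.3(i). The point $a=2$ is free along intervals that avoid $\tau$, but not along intervals that contain $\tau$ in their interior. So (ii) fails. By Theorem 3.1, a lump-sum cost of this kind cannot be absorbed into a frame, a clock or an admissible Lagrangian.

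On the other hand, the evolution $E\equiv0$ satisfies (ii) but not (i), because $Y_E=\{0\}$. We make no claim about evolutions for which either condition fails.
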